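# Rejection sampling without rejection: which posteriors can be updated exactly from a single draw?

Claude

*Autonomous unpublished manuscript*

**Summary.** The rejection sampler of Dai (2017) turns a draw from a density $g_2$ into an exact draw from $f\propto g_1g_2$, using nothing about $g_2$ except that draw. We ask when a method with the same information can have acceptance probability equal or close to one. Let $g_2$ be the posterior given $N$ unseen observations from a steep exponential family, and let $g_1$ be the likelihood of one further observation. With a conjugate prior, the acceptance probability can be made to tend to one as $N\to\infty$, for every new observation, if and only if the reciprocal of each likelihood is a Laplace transform in the mean parameter. We solve this condition in every dimension for families with no gaps at the boundary of their support. These include all continuous families and all counts on consecutive integers. The solutions are the products of normal location, Poisson and multinomial families, and with a conjugate prior they need no rejection at all. For every other family without gaps, and every proper prior with positive density, the worst-case acceptance probability stays bounded away from one. A perturbed binomial family shows that the hypothesis on gaps cannot be dropped.

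*Keywords:* Conjugate priors; Exact Monte Carlo simulation; Exponential families; Laplace transform; Monte Carlo Fusion; Rejection sampling.

## 1. Introduction

A posterior can be written as a product of factors, each built from part of the data, and the factors are often easier to simulate than the product. Dai (2017) showed how to exploit this without approximation. For $f\propto g_1g_2$, a draw from $g_2$ is accepted or rejected with the help of a draw from $g_1$ and a diffusion bridge. The method grew into Monte Carlo Fusion (Dai et al., 2019). Its small acceptance probabilities led to the sequential Monte Carlo versions of Dai et al. (2023) and Chan et al. (2023), which give up exact draws.

Recent methods that see only samples pool many of them. Carlotti et al. (2026) estimate expectations under a product by regression. Yan et al. (2026) simulate exactly from an integer power of a discrete distribution by coupling from the past.

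A few classical cases need neither rejection nor pooling. Weighted averaging of normal draws is exact, which underlies consensus Monte Carlo (Scott et al., 2016) and the ensemble Kalman filter with perturbed observations (Burgers et al., 1998). The additivity of gamma variables gives similar rules for gamma and Dirichlet posteriors. We know of no earlier result that says whether there are others.

### 1.1. Motivation: can the acceptance probability be one?

Algorithm 1 of Dai (2017) treats its two factors unequally. It needs derivatives of $\log g_1$, but it learns about $g_2$ only through one draw per trial. The data behind $g_2$ could have been discarded.

Much of that paper is devoted to raising the acceptance probability, which is below $0.001$ in its timed mixture examples. In its toy example, however, rejection can be avoided altogether. The factors there are Dirichlet$(2,2,2)$ and Dirichlet$(3,3,3)$ in logit coordinates. If $p$ and $p'$ are draws from them and $W\sim\mathrm{Beta}(6,9)$ is independent, then $Wp+(1-W)p'$ has the target law, Dirichlet$(5,5,5)$.

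We therefore ask for which models a single posterior draw can be updated exactly with little or no rejection. One extra observation changes a regular posterior by only $O(N^{-1/2})$ in total variation, so one might expect rejection to become rare in every model. This is false.

### 1.2. The new idea and the structure of the paper

An exact rule forces the ratio of its acceptance probability to the predictive density to be a Laplace transform, as a function of the old data. This is a comparison of experiments in the sense of Blackwell (1953), and it resembles the convolution criterion for location experiments (Lehmann, 1988). In the limit, the reciprocal likelihood must be a Laplace transform in the mean parameter.

Such a transform is log-convex, which controls the boundary of the support. It also converges as far as it continues analytically along real directions. We use this to carry it *outside* the set of possible means, where it determines the family.

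The resulting list is part of the list of quadratic variance families (Morris, 1982; Casalis, 1996), but we assume nothing about the form of the variance. The convexity condition alone is the separate convexity of a Bregman distance, studied by Bauschke and Borwein (2001). The polytopes that arise also appear in a conjecture of Clarke and Cox (2020).

Section 2 proves the criterion for steep exponential families. Section 3 gives the classification for families without gaps, and Section 4 gives the example with gaps. Section 5 treats the normal mixture posterior of Dai (2017). Section 6 is a discussion.

## 2. Methodology

### 2.1. Preliminaries

Let $g_1>0$ be a known function on an open set $\Theta\subset\mathbf R^q$. Let $\mathcal G$ be a set of positive probability densities $g$ with $c(g)=\int g_1g<\infty$. A *rule* for $(g_1,\mathcal G)$ is a kernel $K$ with $K(\theta,\Theta)\le1$ such that

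$$\int g(\theta)K(\theta,d\theta')\,d\theta=a(g)\,\frac{g_1(\theta')g(\theta')}{c(g)}\,d\theta'\qquad\text{for every }g\in\mathcal G. \tag{1}$$

The missing mass represents rejection, and $a(g)$ is the acceptance probability. A rule may move the point, and it may depend on $g_1$ and $\mathcal G$, but it is not told $g$. One trial of Dai's algorithm is a rule, with $a=AP_1\cdot AP_2$ in his notation.

Let $\mu$ be a measure on $\mathbf R^q$ that is not carried by a hyperplane. Put $\psi(\theta)=\log\int e^{\theta\cdot z}\mu(dz)$, and let $\Theta\neq\emptyset$ be the interior of $\{\psi<\infty\}$. Write $S$ for the support of $\mu$, $P$ for its closed convex hull and $M$ for the interior of $P$. We assume the following throughout.

**Condition 2.1.** *The family is steep: $|\nabla\psi(\theta)|\to\infty$ as $\theta$ approaches a boundary point of $\Theta$.*

Then $\nabla\psi:\Theta\to M$ has an analytic inverse $\theta(m)$ (Barndorff-Nielsen, 1978, Chapter 9). Its derivative $H(m)$ is the inverse of the covariance matrix $V(m)$. Define

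$$p(z|m)=e^{z\cdot\theta(m)-\psi(\theta(m))},\qquad F_z(m)=\frac1{p(z|m)},\qquad\kappa_z=\log F_z .$$

Since $H$ is the Hessian of the convex conjugate of $\psi$,

$$\nabla\kappa_z=H(m)(m-z),\qquad\nabla^2\kappa_z=H+D_{m-z}H, \tag{2}$$

where $D_v$ is the derivative in direction $v$. By a *Laplace transform* we mean a function $m\mapsto\int e^{m\cdot t}\nu(dt)$ with $\nu$ a positive measure.

All priors $\pi$ are proper, with a positive density on $\Theta$. A prior is *conjugate* if $\pi\propto e^{x_0\cdot\theta-N_0\psi}$ with $N_0>0$ and $x_0/N_0\in M$ (Diaconis and Ylvisaker, 1979). Given $N$ old observations with sum $x\in X_N=S+\dots+S$, the posterior is $g_{N,x}\propto\pi e^{x\cdot\theta-N\psi}$. For a new observation $z\in S$ we take $g_1=e^{z\cdot\theta-\psi}$.

Then $c(g_{N,x})$ is the predictive density, and

$$c(g_{N,x_N})\to1/F_z(m)\qquad\text{whenever }x_N/N\to m\in M. \tag{3}$$

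Indeed, by concavity of $m\cdot\theta-\psi$, the complement of any neighbourhood of $\theta(m)$ is exponentially negligible in both the numerator and the denominator of $c$.

A *ball* will mean an open ball $B$ with closure in $M$. Let $AP_N(z,B)$ be the supremum of $\inf_{g\in\mathcal G}a(g)$ over all rules for $\mathcal G=\{g_{N,x}:x\in X_N,\ x/N\in B\}$. Thus the rule may even be told that the old sample mean lies in $B$.

### 2.2. Two lemmas

**Lemma 2.1.** *For any rule and any countable $\mathcal G_0\subset\mathcal G$, there are a point $\theta_*$ and a positive measure $R$ such that*

$$\frac{a(g)}{c(g)}=\int\frac{g(\theta)}{g(\theta_*)}R(d\theta),\qquad g\in\mathcal G_0 .$$

*In particular, if $g,g',g''\in\mathcal G$ and $g\propto\sqrt{g'g''}$, then*

$$a(g)\le c(g)\big/\sqrt{c(g')c(g'')}. \tag{4}$$

Proof. We may assume $a(g_0)>0$ for some $g_0\in\mathcal G_0$. Under the finite measure $g_0(\theta)\,d\theta\,K(\theta,d\theta')$, let $R_0(\theta',d\theta)$ be the conditional law of $\theta$ given $\theta'$. By (1), for almost every $\theta'$,

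$$\frac{a(g)}{c(g)}\,g(\theta')=\frac{a(g_0)}{c(g_0)}\,g_0(\theta')\int\frac{g(\theta)}{g_0(\theta)}R_0(\theta',d\theta).$$

Choose one $\theta'=\theta_*$ at which this holds for all $g\in\mathcal G_0$. Inequality (4) follows from the Cauchy–Schwarz inequality and $a\le1$. □

**Lemma 2.2.** *Suppose that $\kappa_z$ is convex on $M$ for every $z\in S$. Then for $y\in P$ and $m\in M$,*

$$s\mapsto sH(y+s(m-y))\ \text{ is nondecreasing on }(0,1] \tag{5}$$

*in the positive semidefinite order. Moreover $V(m)\preceq C(1+|m|)I$ for some constant $C$, and $\Theta=\mathbf R^q$.*

Proof. As $\kappa_z$ is affine in $z$, it is convex in $m$ for every $z\in P$. By (2), the derivative of the function in (5) is $\nabla^2\kappa_y\succeq0$.

Fix $m_0\in M$ and $r>0$ such that $P$ contains all points within distance $r$ of $m_0$. Applying (5) with $y=m_0-r(m-m_0)/|m-m_0|$ gives $V(m)\preceq(1+|m-m_0|/r)V(m_0)$. By Gronwall's inequality, $\nabla\psi$ stays bounded along bounded segments in $\Theta$. Condition 2.1 then shows that $\Theta$ has no boundary point. □

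Laplace transforms are log-convex, so Lemma 2.2 applies under the following condition.

**Condition 2.2.** *For every $z\in S$ there is a positive measure $\nu_z$ with $F_z(m)=\int e^{m\cdot t}\nu_z(dt)$ on $M$.*

### 2.3. When the acceptance probability can tend to one

Under Condition 2.2 and a conjugate prior, put $n=N_0+N+1$ and consider the following algorithm. As in Gilks and Wild (1992), a tangent plane keeps the acceptance probability at most one.

> **Algorithm 1:** updating a posterior draw $\theta$ by an observation $z$.
> 1. Put $m=\nabla\psi(\theta)$ and simulate $t$ from $e^{m\cdot t}\nu_z(dt)/F_z(m)$.
> 2. Put $\theta'=\theta-t/n$.
> 3. Accept $\theta'$ with probability $\exp[-n\{\psi(\theta')-\psi(\theta)-m\cdot(\theta'-\theta)\}]$.

**Theorem 2.1.** *Assume Condition 2.1.*

*(a) If $F_z$ is not a Laplace transform on $M$, then $\limsup_N AP_N(z,B)<1$ for every prior and every ball $B$.*

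*(b) If Condition 2.2 holds and the prior is conjugate, then Algorithm 1 is a rule for all old data, and $AP_N(z,B)\to1$ for every $z\in S$ and every ball $B$.*

Proof. (a) Suppose that $AP_N(z,B)\to1$ along a subsequence, and choose rules whose acceptance probabilities tend to one uniformly. Let $Y_N$ be a countable dense subset of $B\cap N^{-1}X_N$. Every point of $B$ is a convex combination of points of $S$, and so is a limit of points of $Y_N$.

The ratio $g_{N,x}(\theta)/g_{N,x}(\theta_*)$ is $e^{(x/N)\cdot t}$, with $t=N(\theta-\theta_*)$, times a factor free of $x$. By Lemma 2.1, $a/c$ agrees on $Y_N$ with a Laplace transform $L_N$. By (3), $L_N(m_N)\to F_z(m)$ whenever $m_N\in Y_N$ and $m_N\to m\in B$. Lemma A.1 in Appendix A shows that $F_z$ is a Laplace transform on $B$, and then on $M$.

(b) By Lemma 2.2, $\Theta=\mathbf R^q$. Put $u=x_0+x+z$. Multiplying the densities in steps 1 and 3 by $g_{N,x}$, we find that the accepted pairs $(\theta,t)$ have a law proportional to

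$$e^{u\cdot\theta-n\psi(\theta')}\,d\theta\,\nu_z(dt)=e^{u\cdot\theta'-n\psi(\theta')}\,d\theta'\;e^{u\cdot t/n}\nu_z(dt).$$

Hence $\theta'$ has the updated posterior law, and $a(g_{N,x})=c(g_{N,x})F_z(u/n)$. By (3), this tends to one uniformly for $x/N\in B$. □

### 2.4. Three examples without rejection

Let $\theta_l$, $l=1,\dots,\iota$, be independent draws from the densities proportional to $e^{x_l\cdot\theta-n_l\psi}$. Put $m_l=\nabla\psi(\theta_l)$ and $n=\sum n_l$. In each case below, the stated $m$ is the mean parameter of an exact draw from the product of these densities.

- For the normal family with unit variance, $m_l\sim\mathcal N(x_l/n_l,1/n_l)$. Take $m=\sum n_lm_l/n$.
- For the Poisson family, $n_lm_l\sim\mathrm{Gamma}(x_l,1)$. Again take $m=\sum n_lm_l/n$.
- For the multinomial family of index $d$, the cell probabilities are Dirichlet with parameters summing to $dn_l$. Take $m=\sum W_lm_l$ with $W\sim\mathrm{Dirichlet}(dn_1,\dots,dn_\iota)$.

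These are the classical addition rules, and none of them uses the $x_l$. They remain valid when $x_l/n_l$ lies on the boundary of $P$, if a gamma variable of shape zero is read as zero. So with a conjugate prior they give rules with $a\equiv1$ for any batch of new data. Products of these families are handled factor by factor.

## 3. Classification of the families without gaps

A *facet* is a face of $P$ of dimension $q-1$.

**Condition 3.1 (no gaps).** *For each facet, consider the positive distances of points of $S$ from its hyperplane. If their infimum $h$ is positive, then they are all integer multiples of $h$.*

This holds if $\mu$ is *continuous*, meaning that every hyperplane has measure zero, because then $h=0$. It also holds if $S\subset\mathbf Z^q$ has a point at lattice distance one from each facet. A count supported on consecutive integers is an example.

**Theorem 3.1.** *Under Conditions 2.1 and 3.1, the following are equivalent.*

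*(i) For every $z\in S$ there are a prior and a ball $B$ with $\limsup_N AP_N(z,B)=1$.*

*(ii) For every conjugate prior, every $N$ and every batch of new observations, there is a rule that is exact for all old data and never rejects.*

*(iii) After an invertible affine change of $z$, the family is a product of normal families with known variance, Poisson families and multinomial families.*

Section 2.4 shows that (iii) implies (ii), and (ii) clearly implies (i). By Theorem 2.1, (i) implies Condition 2.2. It remains to deduce (iii) from Condition 2.2.

We use induction on $q$. If $\mu$ is a product measure, each factor inherits Conditions 2.1, 2.2 and 3.1. So it is enough to split off a normal or Poisson factor, or to show that the family is a product of multinomials.

### 3.1. Consequences of convexity

In this subsection we assume only Condition 2.1 and that every $\kappa_z$, $z\in S$, is convex.

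**Lemma 3.1.** *If $P$ contains a line, the family has a normal factor.*

Proof. Let $v$ be the direction of the line. Then $\nabla^2\kappa_{z+sv}=\nabla^2\kappa_z-sD_vH\succeq0$ for all real $s$, so $D_vH=0$. By symmetry of third derivatives, $Hv$ is a constant vector $b$, and $b\cdot v>0$. Hence $\nabla^2\psi\,b=v$ everywhere. Take $b$, together with a basis of $v^\perp$, as a basis for $\theta$. Then $\psi$ is a quadratic in $\theta_1$ plus a function of the other coordinates. □

**Lemma 3.2.** *For $y\in P$ and $m\in M$, put $m_s=y+s(m-y)$, $H_0=\lim_{s\downarrow0}sH(m_s)$ and $\lambda=H_0(m-y)$. As $s\downarrow0$, $\theta(m_s)/\log s\to\lambda$ and $\kappa_y(m_s)$ converges. Also $\lambda\cdot(z-y)\ge0$ on $P$.*

*If $\ell$ is affine, nonnegative on $P$ and zero at $y$, then $\lambda\cdot(z-y)\ge1$ for every $z\in S$ with $\ell(z)>0$.*

Proof. By (5), $H_0$ exists and $0\preceq H_0\preceq H(m)$. The derivative of $\theta(m_s)$ is $(\lambda+o(1))/s$. The derivative of $\kappa_y(m_s)$ is $s(m-y)^{tr}H(m_s)(m-y)$, which is bounded. Therefore

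$$p(z|m_s)=e^{(z-y)\cdot\theta(m_s)-\kappa_y(m_s)}=s^{\lambda\cdot(z-y)+o(1)},$$

locally uniformly in $z$. Every neighbourhood of a point of $S$ has positive measure. So the two inequalities follow from $\int p(z|m_s)\mu(dz)=1$ and $\int\ell(z)p(z|m_s)\mu(dz)=s\ell(m)$. □

**Lemma 3.3.** *Every exposed point of $P$ is an atom of $\mu$. There are affine coordinates in which this point is $0$, the unit vectors $e_1,\dots,e_q$ belong to $S$, and each coordinate of each point of $S$ is either zero or at least one.*

Proof. *Step 1: the point is isolated.* Move the point to $0$ and fix $m_0\in M$. Apply Lemma 3.2 with $y=0$, $m=m_0$ and an exposing function $\ell$. This gives $\lambda\cdot z\ge1$ on $S\setminus\{0\}$. As $0\in P$, the point $0$ belongs to $S$ and is an atom.

For $m$ in a bounded part of $M$, Lemma 2.2 bounds the second moments, so

$$|m|^2\le \mathrm P_m(z\ne0)\,E_m|z|^2\le C\lambda\cdot m .$$

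Hence $\lambda\cdot z>0$ on $P\setminus\{0\}$. The set $P\cap\{\lambda\cdot z\le1\}$ therefore contains no ray and is compact. It follows that $|z|\le C'\lambda\cdot z$ on $S$.

*Step 2: a limit near the point.* Let $\mathcal C=\bigcup_{\varepsilon>0}\varepsilon^{-1}M$, an open convex cone. By (5), $\varepsilon H(\varepsilon m)$ is locally bounded on $\mathcal C$ and converges as $\varepsilon\downarrow0$. Thus $\theta(\varepsilon m)-\theta(\varepsilon m_0)$ has a limit $\eta(m)$. In particular, $\lambda$ does not depend on the choice of $m_0$, and $\eta(sm)=\eta(m)+\lambda\log s$. By (2), $\kappa_0(\varepsilon m)-\kappa_0(\varepsilon m_0)\to0$. Hence

$$p(z|\varepsilon m)/p(z|\varepsilon m_0)\to b_z(m):=e^{z\cdot\eta(m)} .$$

On $S\setminus\{0\}$, the measures $\gamma_\varepsilon(dz)=\varepsilon^{-1}p(z|\varepsilon m_0)\mu(dz)$ have mass at most $\lambda\cdot m_0$. Fix $\delta>0$. For small $\varepsilon$, their densities on $\{\lambda\cdot z\ge1+\delta\}$ are $O(\varepsilon^{c|z|})$ for some $c>0$, by Step 1 and Lemma 3.2. As $\Theta=\mathbf R^q$, this region contributes $o(1)$ to every exponential moment.

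So along a subsequence $\gamma_\varepsilon$ converges to a measure $\gamma$, with compact support $S_1\subset S\cap\{\lambda\cdot z=1\}$. The identity $\int zp(z|\varepsilon m)\mu(dz)=\varepsilon m$ becomes

$$\int z\,b_z(m)\,\gamma(dz)=m,\qquad m\in\mathcal C. \tag{6}$$

*Step 3: the cone is an orthant.* For $z\in S_1$, the function $b_z$ is log-concave and homogeneous of degree one, and hence concave. By (6), $\int b_z\,\gamma(dz)=\lambda\cdot m$ is linear. So every $b_z$, $z\in S_1$, is linear.

By (6), $S_1$ contains a basis $e_1,\dots,e_q$, which we use for coordinates. The linear forms $b_{e_i}$ determine $\eta(m)$, and hence $m$, so they are independent. For $z\in S_1$, the monomial $b_z=\prod b_{e_i}^{z_i}$ can be linear only if $z$ is one of the $e_i$.

Now (6) says that $m_i=\gamma(\{e_i\})b_{e_i}(m)$. Thus $P\subset\mathbf R_+^q$ and $\eta_i(m)=\log m_i+\text{constant}$. The derivative of $\theta_i$ with respect to $\log m_i$ is $m_iH_{ii}$. So the mean value theorem and the definition of $\eta$ give

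$$\inf_{m\in M}m_iH_{ii}(m)\le1. \tag{7}$$

*Step 4: distances from a facet.* Take $y$ in the relative interior of the facet $P\cap\{z_i=0\}$, and any $m\in M$. The vector given by Lemma 3.2 is normal to this facet, so $H_0(m-y)=\beta e_i$. Moreover $\beta z_i\ge1$ for every $z\in S$ with $z_i>0$. By the Cauchy–Schwarz inequality,

$$\beta^2\le(H_0)_{ii}\,(m-y)^{tr}H_0(m-y)\le H_{ii}(m)\,\beta m_i .$$

Hence $z_i\ge1/\{m_iH_{ii}(m)\}$ for every $m$, and (7) gives $z_i\ge1$. □

### 3.2. Continuation beyond the set of means

From now on, assume Conditions 2.2 and 3.1, and that $P$ contains no line. Then $P$ has extreme points, and each is a limit of exposed points (Rockafellar, 1970, Section 18). In the coordinates of Lemma 3.3, Condition 3.1 gives

$$\{0,e_1,\dots,e_q\}\subset S\subset\{0,1,2,\dots\}^q .$$

So $S$ is discrete and every extreme point is exposed. We call these points *vertices*, and work in the coordinates of one of them.

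Put $Z(w)=\sum_z\mu(\{z\})w^z$. This function is entire, because $\Theta=\mathbf R^q$. The map $m(w)=(w_i\partial_iZ/Z)_i$ has an analytic inverse near $0$, of the form $w_i(m)=m_ir_i(m)$ with $r_i(0)>0$. For small positive $m$ we have $w_i=e^{\theta_i(m)}$ and $F_0(m)=Z(w(m))$.

Let $F$ be the Laplace transform of $\nu_0$, let $\Omega\supset M$ be the interior of its real domain of convergence, and put $\kappa=\log F$. By Lemma A.1(a), $0\in\Omega$. By (2) and the symmetry of $H$,

$$\partial_i\kappa=m\cdot\nabla\theta_i=1+m\cdot\nabla\log r_i .$$

Therefore $\partial_i\kappa(0)=1$ and

$$r_i(m)=r_i(0)\exp\int_0^1\{\partial_i\kappa(sm)-1\}\frac{ds}{s}. \tag{8}$$

Formula (8) extends $w$ analytically to the convex set $\Omega$, where the identities

$$Z(w)=F(m),\qquad w_i\,\partial_iZ(w)=m_iF(m) \tag{9}$$

persist. Off the coordinate hyperplanes, so does (2) with $z=0$, where now $H=(\partial_jw_i/w_i)$. This symmetric matrix is the inverse of $V=(w_j\,\partial m_i/\partial w_j)$.

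**Lemma 3.4.** $M-\mathbf R_+^q\subset\Omega$.

Proof. Let $v$ have all coordinates negative, and suppose that the ray $\{sv:s>0\}$ leaves $\Omega$ at $s_*<\infty$. The matrix $sH(sv)$ tends to $\mathrm{diag}(1/v_i)$ as $s\downarrow0$ and is never singular, so it stays negative definite. Its derivative is $\nabla^2\kappa(sv)\succeq0$. Hence $H(sv)$ has a finite limit as $s\uparrow s_*$.

It follows that $\log|w_i(sv)|$ and $\kappa(sv)$ converge. So $w(sv)$ tends to a point $w_*$ with nonzero coordinates and $Z(w_*)>0$. Passing to the limit in $VH=I$ shows that $m(w)$ is locally invertible at $w_*$. Thus $F=Z\circ w$ continues analytically to a neighbourhood of $s_*v$. Lemma A.1(a) gives $s_*v\in\Omega$, a contradiction.

The open convex set $\Omega$ therefore contains $M$ and the negative orthant, and the lemma follows. □

### 3.3. Poisson factors

**Lemma 3.5.** *If $P$ contains one of the rays $\mathbf R_+e_i$, the family has a Poisson factor.*

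Proof. Say $i=1$. By Lemma 3.4, $\Omega$ contains the line $\mathbf Re_1$, so $\varphi(s)=F(se_1)$ is entire. Put $\omega(s)=w_1(se_1)$ and $A(w)=Z(w,0,\dots,0)$. By (8) and (9),

$$\omega'/\omega=\varphi'/(s\varphi),\qquad A(\omega)=\varphi,\qquad\omega A'(\omega)=s\varphi .$$

The first equation continues $\omega$ along any path that avoids the zeros of $\varphi$.

Suppose that $\varphi$ has a zero $s_*$ of order $k$. It is not real, so a loop around it multiplies $\omega$ by $\zeta=e^{2\pi\mathrm ik/s_*}$ with $|\zeta|\ne1$. Then $\varphi(s)=A(\zeta^j\omega(s))$ for every integer $j$, which forces $\varphi\equiv A(0)$. This contradicts $\varphi'(0)=\varphi(0)>0$.

Hence $\omega$ is entire. It is injective, because $s=\omega A'(\omega)/A(\omega)$, and so it is linear. Thus $\varphi'=\varphi$, which means that $\nu_0$ is carried by $\{t_1=1\}$. So $F$ is $e^{m_1}$ times a function of the other coordinates. By (8), $r_1$ is constant and $w_2,\dots,w_q$ do not depend on $m_1$. By (9), $Z(w)=e^{w_1/r_1}\widetilde Z(w_2,\dots,w_q)$. □

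### 3.4. Multinomial factors

Suppose now that $P$ contains none of these rays. Then the $i$th edge at $0$ ends at a vertex $v_i=d_ie_i$.

**Lemma 3.6.** *The set $P$ is a polytope. There is a partition of $\{1,\dots,q\}$ into blocks $J$ such that the facets of $P$ are given by $z_i=0$ and $\sum_{i\in J}z_i/d_i=1$.*

Proof. Let $\ell$ be one of the coordinate functions attached to some vertex, and let $v$ be a vertex with $\ell(v)>0$. We claim that $\ell\le\ell(v)$ on $P$.

Use the coordinates in which $v=0$. Since $\mu(\{0\})\ell(0)/F(m)\le E_m\ell(z)=\ell(m)$, the function $F$ is unbounded near each point $y$ of the facet $\{\ell=0\}$. So $y\notin\Omega$. Take $y$ in the relative interior of that facet. If $\ell(u)>\ell(0)$ for some $u\in P\subset\mathbf R_+^q$, then $y+\varepsilon u\in M$ for small $\varepsilon>0$. Lemma 3.4 then gives $y\in\Omega$, a contradiction.

Taking $\ell=z_i$ and $v=v_i$ shows that $P$ is bounded, so $S$ is finite. The claim also shows that each facet function takes only two values on the vertices. We finish as for simple 0/1-polytopes (Kaibel and Wolff, 2000).

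A facet that misses $0$ must have equation $\sum_{i\in J}z_i/d_i=1$, where $J$ lists the $v_i$ that lie on it. By Lemma 3.3, each $v_i$ lies on exactly $q$ facets, and $q-1$ of these are coordinate hyperplanes. So the sets $J$ form a partition. □

**Lemma 3.7.** *Each $p(z|\cdot)$, $z\in S$, is a polynomial.*

Proof. Since $Z$ is a polynomial and $m(w)$ is nonsingular at $0$, the inverse $w(m)$ is algebraic. So is its restriction to any complex line through $0$.

We first show that $F$ has no zero in the tube $\Omega+\mathrm i\mathbf R^q$. Suppose that $F(m^*)=0$. The nonzero algebraic function $s\mapsto r_i(sm^*)=(Z/\partial_iZ)(w(sm^*))$ has logarithmic derivative

$$\{(\partial_iF/F)(sm^*)-1\}/s ,$$

which is meromorphic near the segment $[0,1]$. By the Puiseux expansion of an algebraic function, its residue $\varrho_i$ at $s=1$ is rational. Also $\sum_i\varrho_im_i^*$ is the order $k\ge1$ of the zero of $F(sm^*)$ at $s=1$.

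So the zero set of $F$ is covered by countably many hyperplanes $\{\varrho\cdot m=k\}$ with real coefficients. This zero set has pure codimension one. By Baire's theorem, $F$ vanishes on an open piece of one of the hyperplanes, and hence on its whole convex intersection with the tube. That intersection contains real points, where $F>0$. This is a contradiction.

Consequently (8) makes $p(z|m)=w^z/F$ holomorphic on the tube over $M-\mathbf R_+^q$. The same holds at every vertex $v$, on the tube over $M-\mathcal C_v$, where $\mathcal C_v$ is the cone generated by $P-v$. These tubes are convex and all contain the tube over $M$, so the extensions agree on overlaps.

For fixed $m_0\in M$, the vectors $v-m_0\in-\mathcal C_v$ positively span $\mathbf R^q$. So the union of the bases is connected and has convex hull $\mathbf R^q$. Bochner's theorem states that a holomorphic function on a tube with connected open base extends to the tube over the convex hull of the base (Hörmander, 1990, Theorem 2.5.10). Thus $p(z|\cdot)$ is entire. An entire algebraic function is a polynomial. □

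Proof of Theorem 3.1 (conclusion). Suppose that $p(0|m)=0$ for some $m\in\mathbf C^q$. Let $S'=\{z\in S:p(z|m)\ne0\}$, which is nonempty because $\sum_z\mu(\{z\})p(z|m)=1$.

Assume that $S'$ lies in no facet. Its barycentre is then interior to $P$, so it is a rational convex combination of points of $S$ that gives positive weight to $0$. Clearing denominators yields an identity

$$\prod_{z\in S'}p(z|\cdot)^{j}=\prod_{z\in S}p(z|\cdot)^{j_z},\qquad j_z\ge0,\quad j_0>0 .$$

It holds on $M$, and hence on $\mathbf C^q$, but it fails at $m$.

So $S'$ lies in a facet, and $m=\sum_zz\,\mu(\{z\})p(z|m)$ satisfies the equation of that facet. The irreducible factors of $p(0|\cdot)$ are therefore facet equations. None is a coordinate $m_i$, because $p(0|0)\ne0$. By Lemma 3.6,

$$F(m)=F(0)\prod_J\Big(1-\sum_{i\in J}m_i/d_i\Big)^{-d_J}$$

for some integers $d_J$. The identity $\partial_i\kappa(0)=1$ gives $d_i=d_J$ for $i\in J$. Then (8) gives $r_i(m)=r_i(0)/(1-\sum_{j\in J}m_j/d_J)$, and (9) becomes

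$$Z(w)=F(0)\prod_J\Big(1+\sum_{i\in J}\frac{w_i}{d_Jr_i(0)}\Big)^{d_J}.$$

This is a product of multinomial families. □

For continuous families the loss grows with the size of the new batch.

**Corollary 3.1.** *Let the family be steep, continuous and not normal. Then there are $z\in S$, $m\in M$ and $\rho<1$ with the following property. Fix any prior and any $k\ge1$, and let $g_1$ be the likelihood of $k$ copies of $z$. There are $x_N\in X_N$ with $x_N/N\to m$ such that any rules exact for all old data with mean in $M$ satisfy $\limsup_Na(g_{N,x_N})\le\rho^k$.*

Proof. If every $\kappa_z$ were convex, Lemmas 3.1 and 3.3 would make $\mu$ normal or give positive measure to a hyperplane. So there are $z\in S$ and $m',m''\in M$, with midpoint $m$, such that

$$\rho=\sqrt{F_z(m')F_z(m'')}\big/F_z(m)<1 .$$

Choose $x_N',x_N''\in X_N$ whose midpoint $x_N$ lies in $X_N$, with $x_N'/N\to m'$ and $x_N''/N\to m''$. As in (3), the predictive densities converge to the corresponding values of $F_z^{-k}$. Now apply (4). □

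## 4. A family with gaps

Condition 3.1 was used only to make $Z$ analytic at each vertex. It cannot be removed.

**Proposition 4.1.** *Let $n=70$ and*

$$e^{\psi(\theta)}=(1+e^\theta)^{n-5}\big\{(1+e^\theta)^5+32\delta e^{5\theta/2}\big\}.$$

*For all sufficiently small $\delta>0$, Condition 2.2 holds.*

The proof is in Appendix B. The support consists of the integers $0,\dots,n$ and the half-integers $5/2,\dots,n-5/2$. It is not an arithmetic progression, so statement (iii) of Theorem 3.1 fails. By Theorem 2.1(b), statement (i) holds. Doubling $z$ gives an integer-valued example, with support $\{0,2,4,5,6,\dots,136,138,140\}$.

## 5. Finite mixture models

Dai (2017) considers a mixture of finitely many normal densities with a common unknown precision $\nu^2$. The weights have a Dirichlet prior and $\nu^2$ has a gamma prior, say of shape $\alpha$. Given $\nu$, the component means have normal priors with precisions proportional to $\nu^2$. Lemma 2.1 applies to this model directly.

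**Proposition 5.1.** *Fix $N\ge2$ and a new observation $z$, and let $g_1$ be its likelihood. Every rule that is exact for the posteriors given all data sets of size $N$ has acceptance probability at most $CR^{-1/2}$ when the old data are $(R,0,\dots,0)$, $R\ge1$. The constant $C$ does not depend on the rule.*

Proof. Given $\nu$ and the allocations, the data vector $\mathbf z$ is normal, with a fixed mean and with covariance $\nu^{-2}$ times a fixed positive definite matrix. Integrating out $\nu$ and summing over allocations shows that the marginal likelihood lies between constant multiples of $(1+|\mathbf z|^2)^{-\alpha-N/2}$. So the predictive density of $z$ is of order $(1+|\mathbf z|)^{-1}$.

The posterior given $(R,0,\dots,0)$ is proportional to the geometric mean of those given $(0,\dots,0)$ and $(R,R,0,\dots,0)$. Inequality (4) gives the bound. □

The obstruction here comes from the unknown precision, and it is present even with one component.

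## 6. Discussion

Among steep exponential families without gaps, rejection is either unnecessary under conjugate priors or persists however large the old sample becomes. The Dirichlet toy example of Dai (2017) is of the first kind. The gamma, inverse Gaussian and negative binomial families are of the second, as is the normal family with unknown variance. For these, no choice of diffusion, time horizon or layers can bring the worst-case acceptance probability close to one.

The negative results have three limits. They concern rules that use one draw from the unknown factor per trial, so they do not cover methods that pool draws or revisit the old data. They are worst-case statements over the old data, although in Theorem 2.1 the old mean may be confined to any fixed small ball. They also keep the new batch fixed as $N$ grows, and we have not determined the best acceptance probability when both halves of the data are large.

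We have not listed all families with gaps that satisfy Condition 2.2. Nor do we know whether the family of Section 4 admits rules that never reject.

## A. Two facts about Laplace transforms

**Lemma A.1.** *(a) Let $F$ be real analytic on an open convex set $W$. If $F$ agrees with a Laplace transform on a nonempty open subset of $W$, then that transform converges and equals $F$ throughout $W$.*

*(b) Let $B$ be a ball and let $Y_N\subset B$, with every point of $B$ a limit of points $m_N\in Y_N$. Let $L_N$ be Laplace transforms such that $L_N(m_N)\to F(m)<\infty$ whenever $m_N\in Y_N$ and $m_N\to m\in B$. Then $F$ is a Laplace transform on $B$.*

Proof. (a) Restrict to a line through the open subset. By Landau's theorem, a finite endpoint of the interval of convergence of the Laplace transform of a positive measure is a singular point (Widder, 1941, Chapter II, Theorem 5b). So no such endpoint lies in $W$.

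(b) For large $N$, each point of $B$ has a fixed neighbourhood inside a simplex whose vertices lie in $Y_N$ and converge in $B$. By convexity, the $L_N$ are eventually locally bounded, and hence locally equicontinuous. So $L_N\to F$ on $B$. After tilting at the centre of $B$, the underlying measures have uniformly bounded exponential moments near the origin. A subsequence converges weakly, and the local bounds make the transforms converge throughout $B$. □

## B. Proof of Proposition 4.1

Put $\tau=\tanh(\theta/2)$ and $y=\delta(1-\tau^2)^{5/2}$. Then $e^\psi=2^n(1-\tau)^{-n}(1+y)$, and

$$\frac{2m}n-1=\Phi(\tau):=\tau\Big(1-\frac5n\,\frac y{1+y}\Big),\qquad 2^{-n}F_z=G_z(\tau):=\frac{1+y}{(1+\tau)^z(1-\tau)^{n-z}} .$$

We use principal branches on the strip $|\mathrm{Re}\,\tau|\le2$, cut along the real points with $|\tau|\ge1$. If $|\mathrm{Im}\,\tau|\le7$, then $y=O(\delta)$. If $|\mathrm{Im}\,\tau|\ge7$, then $|\arg y|\le10/|\mathrm{Im}\,\tau|<\pi/2$, so $|1+y|\ge1$ and $|\mathrm{Re}\{\tau y/(1+y)\}|\le7$. Hence for small $\delta$, the function $1+y$ stays away from zero and $|\mathrm{Re}\,\Phi-\mathrm{Re}\,\tau|\le1/2$.

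On the imaginary axis $y>0$ and $\Phi'\ge1-45/(4n)$, so $\Phi$ maps this axis bijectively to itself. Define

$$\rho_z(t)=\frac1{2\pi\mathrm i}\int_{-\mathrm i\infty}^{\mathrm i\infty}I\,d\tau,\qquad I=G_z\,\Phi'\,e^{-t\Phi}.$$

This is the inverse Fourier transform of $G_z\circ\Phi^{-1}$, which is integrable on the axis and analytic at $0$. If $\rho_z\ge0$, then $F_z$ is a Laplace transform near $m=n/2$, and hence on $M$ by Lemma A.1(a). Since $\rho_z(t)=\rho_{n-z}(-t)$, it suffices to treat $t\le0$.

Write $\rho_z^0$ for the value at $\delta=0$, which is a convolution of two gamma kernels. For $t\le0$ we have $\rho_0^0=0$ and $\rho_n^0=e^t|t|^{n-1}/\Gamma(n)$. For $0<z<n$ we have $\rho_z^0\ge ce^t(1+|t|)^{z-1}$, with $c>0$.

Move the contour to the line $\mathrm{Re}\,\tau=-2$, together with a loop around $[-2,-1]$. The loop follows both sides of the cut and a circle of radius $1/(2+|t|)$ about $-1$. On the line, the first two derivatives of $I$ in $\delta$ are $O\{(1+|t|)^2e^{3t/2}|\tau|^{-2}\}$.

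On the loop put $\sigma=|1+\tau|$. There $y$ and $\Phi-\tau$ are $O(\delta\sigma^{5/2})$, and $\Phi'-1=O(\delta\sigma^{3/2})$. Hence

$$|\partial_\delta I|\le C\sigma^{-z}(1+|t|\sigma)e^{t-|t|\sigma/2},$$

and integration gives

$$\rho_z(t)=\rho_z^0(t)+O\{\delta e^t(1+|t|)^{z-1}\}.$$

For small $\delta$ this proves positivity when $0<z<n$. It also does so for $z=n$ and $t\le-t_0$, for any fixed $t_0>0$.

For $z=0$, shrink the circle to a point. On the cut,

$$|\partial_\delta^2I|\le C\sigma^3(1+|t|\sigma)^2e^{t-|t|\sigma/2}.$$

Therefore

$$\rho_0(t)=\delta\rho^1(t)+O\{\delta^2e^t(1+|t|)^{-4}\},$$

where $\rho^1$ is the derivative of $\rho_0$ at $\delta=0$. Integration by parts shows that $\rho^1$ is the inverse transform of $(1+4\tau)(1-\tau)^{-n-1}(1-\tau^2)^{5/2}$. Collapsing the contour onto $(-\infty,-1]$ gives, for $t\le0$,

$$\rho^1(t)=\frac1\pi\int_1^\infty(4s-1)(s-1)^{5/2}(s+1)^{3/2-n}e^{st}\,ds\ \ge\ ce^t(1+|t|)^{-7/2}.$$

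So $\rho_0>0$ on $t\le0$ when $\delta$ is small.

The remaining case, $z=n$ and $-t_0\le t\le0$, is equivalent to $z=0$ and $0\le t\le t_0$. On the original contour, $\rho_0=\rho_0^0+\delta\rho^1+O(\delta^2)$ uniformly for bounded $t$. Here $\rho_0^0\ge0$, and $\rho^1$ is continuous with $\rho^1(0)>0$. Choose $t_0$ so that $\rho^1>0$ on $[0,t_0]$, and then take $\delta$ small. As $S$ is finite, the same $\delta$ serves for all $z$. □
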